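# The Propagation-Separation Approach: How wide are the steps?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations show that the Propagation-Separation algorithm without memory step turns smooth functions into step functions. We ask what selects the width of the steps. We consider univariate Gaussian regression with noise level $\sigma$ near a point of slope $\beta\neq0$. The algorithm is run with Epanechnikov location weights, location bandwidths growing by a factor in $(1,3/2]$, an adaptation bandwidth $20\log n\le\lambda\le n^{1/7}$, and the running-maximum penalty of Becker (2013). For an explicit class of smooth adaptation kernels, we prove that the estimator locally becomes a regular staircase. The step width is asymptotic to $(\sigma^2\lambda/(n\beta^2))^{1/3}$ times a constant, which we determine. We also find the iteration at which the steps appear, and we show that the pointwise error passes from a Gaussian to a uniform limit law. The results cover the formation of the steps and a slowly growing number of further iterations.

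## 1. Introduction

Local averaging blurs discontinuities unless the weights are allowed to depend on the observations. The Propagation-Separation Approach of Polzehl and Spokoiny (2006) builds such weights iteratively. It averages the data over growing neighborhoods, and it discards points whose current estimates differ too much from the estimate at the center.

Polzehl and Spokoiny analyzed the method with the help of a memory step and, in part, under the assumption that the weights are independent of the data. Becker and Mathé (2013) removed both for piecewise constant functions with sharp jumps, supposing a propagation condition instead. Becker (2013) extended their results to functions of small variability between the jumps. On smooth functions, the last two studies observed in simulations that the estimator turns into a step function. Becker introduced the *associated step function* to describe this outcome and gave a qualitative account of its formation.

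These works leave open how wide the steps are. A fixed point analysis cannot decide the matter, since on a noise-free straight line every sufficiently wide regular staircase is stationary, and so is the line itself.

We show that the line is unstable for every Lipschitz adaptation kernel (Proposition 3.2). For Gaussian data, smooth kernels with a plateau, and the parameters in Assumption 1, we then follow the algorithm from its initialization through this instability (Theorem 3.4). If the kernel also has the shape described in Assumption 2, the outcome near a point of slope $\beta$ is a staircase with steps of width

$$
W_n=\frac{2\pi}{\omega_*}\left(\frac{\sigma^2\lambda}{c\,n\beta^2}\right)^{1/3}
$$

(Theorem 3.6). Here $c$ is an integral of the kernel, and $\omega_*$ maximizes an explicit function of one variable. The weights are computed from the data that they average, and no propagation condition is assumed.

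Staircasing has been studied for related methods. Buades, Coll and Morel (2006) explained it for neighborhood filters through an ill-posed equation of Perona–Malik type; see also Galiano and Velasco (2013). Gobbino and Picenni (2022) obtained exact step sizes for minimizers of a regularized Perona–Malik functional. No such variational principle is known for the present algorithm. Closest in method are Garnier, Papanicolaou and Yang (2015), who predicted the spacing and onset of clusters in an opinion model from the fastest growing mode of its linearization. We use the same classical selection principle. A linear analysis ends, however, before any step has formed. The main work here is to control the nonlinear phase with data-dependent weights, and to prove a comparison inequality which shows that each wavelength yields exactly one step.

Section 2 specifies the model and the algorithm. Section 3 contains the results, and Section 4 discusses their scope. Auxiliary estimates are collected in Appendix A and the longer proofs in Appendix B.

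## 2. Model and methodology

**Notation 2.1 (Setting).** We observe $Y_i=\theta(X_i)+\sigma\xi_i$ at $X_i=i/n$, $1\le i\le n$, with known $\sigma>0$ and independent standard normal $\xi_i$. We fix $X_*\in(0,1)$ such that $\theta$ is $C^2$ near $X_*$ and $\beta:=\theta'(X_*)\neq0$. The design point nearest to $X_*$ has index $i_*$.

The kernels $K_{\rm loc},K_{\rm ad}:[0,\infty)\to[0,1]$ are non-increasing, equal to one at zero, and positive exactly on $[0,1)$. We use the penalty with a running maximum, which Becker (2013, §6.1) proposed and also used in her simulations.

**Algorithm 1 (Simplified Propagation-Separation algorithm).** Start with $\tilde\theta_i^{(0)}=Y_i$ and $\tilde M_i^{(0)}=1$. For $k\ge1$, compute

$$
s_{ii'}^{(k)}=\tilde M_i^{(k-1)}\frac{(\tilde\theta_i^{(k-1)}-\tilde\theta_{i'}^{(k-1)})^2}{2\sigma^2},\qquad
\tilde w_{ii'}^{(k)}=K_{\rm loc}\Big(\frac{|X_i-X_{i'}|}{h^{(k)}}\Big)K_{\rm ad}\Big(\frac{s_{ii'}^{(k)}}{\lambda}\Big),
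$$

$$
\tilde N_i^{(k)}=\sum_{i'}\tilde w_{ii'}^{(k)},\qquad
\tilde\theta_i^{(k)}=\sum_{i'}\frac{\tilde w_{ii'}^{(k)}Y_{i'}}{\tilde N_i^{(k)}},\qquad
\tilde M_i^{(k)}=\max\{\tilde M_i^{(k-1)},\tilde N_i^{(k)}\}.
$$

**Notation 2.2 (Gain function).** For Lipschitz $K_{\rm ad}$, put $g(t)=K_{\rm ad}(t^2)$ on $\mathbb R$ and $\phi=-g'$ on $[0,\infty)$. Then $\phi$ is a probability density with mean $c=\int_0^1g$. We define the even probability density $\mu$ and the *gain function* $G$ by

$$
\mu(t)=\frac{|t|\phi(|t|)}{2c},\qquad G(\omega)=1-\int\mu(t)\cos(\omega t)\,dt,
$$

and we set $\rho=\sup G$.

**Assumption 1.**

(a) $K_{\rm loc}(t)=(1-t^2)_+$, $h^{(k)}=q^k/n$ with fixed $1<q\le3/2$, and $20\log n\le\lambda\le n^{1/7}$.

(b) $K_{\rm ad}$ is $C^\infty$ and equals one on $[0,1/4]$.

(c) $G$ has only one maximizer $\omega_*$ in $(0,\infty)$.

The usual choice $q=1.25$ is included. We write $P=2\pi/\omega_*$ and $b=P/2$. By (b), the density $\phi$ is supported in $[1/2,1]$. Evaluating $G$ at $4\pi/3$ gives

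$$
3/2<\rho<2. \tag{2.1}
$$

**Assumption 2.** The density $\phi$ is symmetric about $c$, non-increasing in $|t-c|$, and constant for $|t-c|\le(1-c)/2$.

Thus $g$ is a trapezoid with rounded corners.

**Lemma 2.3.** *Assumptions 1(b) and 2 imply Assumption 1(c). They also imply*

$$
3/4\le c<b\qquad\text{and}\qquad b^{3/2}c^{-1/2}<c+(1-c)/2 .
$$

## 3. Theoretical properties on a slope

### 3.1. Instability of the straight line

**Notation 3.1 (Local coordinates).** Put

$$
\ell_n=\Big(\frac{\sigma^2\lambda}{c\,n\beta^2}\Big)^{1/3},\qquad x_i=\frac{X_i-X_*}{\ell_n},\qquad k_0=\max\{k:h^{(k)}\le\ell_n/20\}.
$$

For $j\ge0$, set

$$
u_j(x_i)=\frac{\tilde\theta_i^{(k_0+j)}-\theta(X_*)}{\beta\ell_n},\qquad M_j(x_i)=\frac{\tilde M_i^{(k_0+j)}}{2cn\ell_n}.
$$

In these coordinates,

$$
s_{ii'}^{(k_0+j+1)}/\lambda=M_j(x_i)\,[u_j(x_i)-u_j(x_{i'})]^2. \tag{3.1}
$$

If we drop noise, curvature, discreteness and the location kernel, one iteration becomes the map $\mathcal T(u,M)=(u^+,M^+)$ given by

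$$
\begin{aligned}
N(x)&=\frac1{2c}\int g\big(\sqrt{M(x)}\,[u(y)-u(x)]\big)\,dy,\qquad M^+=\max\{M,N\},\\
u^+(x)&=\frac1{2cN(x)}\int y\,g\big(\sqrt{M(x)}\,[u(y)-u(x)]\big)\,dy .
\end{aligned}
$$

We call $(\mathrm{id},1)$ the *ramp*.

**Proposition 3.2 (Instability).** *For every Lipschitz adaptation kernel, the ramp is a fixed point of $\mathcal T$. The derivative of $u^+(x)$ at the ramp, in a bounded continuous direction $(e,\nu)$, is*

$$
Le(x)=\int\mu(t)\,[e(x)-e(x+t)]\,dt .
$$

*The operator $L$ multiplies sinusoids of frequency $\omega$ by $G(\omega)$, and $\rho>1$.*

*Proof.* We have

$$
2cN(x)[u^+(x)-x]=\int t\,g\big(\sqrt{M(x)}[u(x+t)-u(x)]\big)\,dt .
$$

At the ramp, $N=1$ and this integral vanishes. Its derivative is $\int tg'(t)[e(x+t)-e(x)+t\nu(x)/2]\,dt$. Since $tg'=-2c\mu$ is even, the term with $\nu$ drops out.

If $\rho\le1$, then the Fourier transform $\hat\mu=1-G$ is non-negative. The density $\mu$ is bounded and continuous at zero, so Fourier inversion gives $\int\hat\mu=2\pi\mu(0)=0$. This contradicts $\hat\mu(0)=1$. ∎

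### 3.2. From noise to a periodic pattern

The following orbits of $\mathcal T$ leave the ramp along its most unstable mode.

**Proposition 3.3.** *Suppose Assumption 1(b),(c). For every $A\ge0$, the uniform limit*

$$
(U_A,V_A)=\lim_{r\to\infty}\mathcal T^r\big(\mathrm{id}-A\rho^{-r}\sin(\omega_*\,\cdot),\,1\big)
$$

*exists and depends continuously on $A$. The functions $U_A-\mathrm{id}$ and $V_A$ are continuous and $P$-periodic, and $\mathcal T(U_A,V_A)=(U_{\rho A},V_{\rho A})$. As $A\to0$,*

$$
U_A=\mathrm{id}-A\sin(\omega_*\,\cdot)+O(A^2),\qquad V_A=1+O(A). \tag{3.2}
$$

The algorithm follows one of these orbits, with random amplitude and phase.

**Theorem 3.4 (Growth of the pattern).** *Suppose Assumption 1. There are deterministic numbers $\varsigma_j=\varsigma_{j,n}>0$ with $\varsigma_0\asymp\lambda^{-1/2}$ and $\varsigma_{j+1}/\varsigma_j\to\rho$ as $j\to\infty$, uniformly in $n$, for which*

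$$
J_n:=\min\{j:\varsigma_j\ge1\}\sim\frac{\log\lambda}{2\log\rho}
$$

*and the following holds as $n\to\infty$.*

1. *If $j=j(n)\ge0$ and $J_n-j\to\infty$, then*
$$
\frac{\tilde\theta_{i_*}^{(k_0+j)}-\theta(X_*)}{\beta\ell_n\varsigma_j}\ \Rightarrow\ \mathcal N(0,1).
$$

2. *There are random variables $A_n,\tau_n$ such that $(A_n/\varsigma_{J_n},\tau_n)$ converges in law to a standard Rayleigh variable and an independent uniform variable on $[0,P)$. For every fixed $m\in\mathbb Z$,*
$$
u_{J_n+m}(x_i)-\tau_n-U_{\rho^mA_n}(x_i-\tau_n)\to0,\qquad M_{J_n+m}(x_i)-V_{\rho^mA_n}(x_i-\tau_n)\to0
$$
*in probability, uniformly over the $x_i$ in any bounded set.*

### 3.3. Formation of the step function

**Proposition 3.5 (One step per wavelength).** *Suppose Assumptions 1(b) and 2. Then $1\le V_A\le b/c$ for all $A$. As $A\to\infty$, we have $U_A\to lP$ uniformly on compact subsets of $(lP-b,lP+b)$, for every $l\in\mathbb Z$.*

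To return to the original coordinates, put $W_n=P\ell_n$ and $\chi_l=X_*+\ell_n\tau_n+lW_n$. For $0<\eta<1/2$, let

$$
\mathcal H_l(\eta)=\{X_i:\ |X_i-\chi_l|\le(1/2-\eta)W_n\}.
$$

These are adjacent cells of width $W_n$ with a small margin removed.

**Theorem 3.6 (Width of the steps).** *Suppose Assumptions 1 and 2. There is a sequence $\bar m_n\to\infty$ such that the following holds for $k=k_0+J_n+m_n$, whenever $m_n\to\infty$ and $m_n\le\bar m_n$.*

1. *Fix $\eta\in(0,1/2)$ and $l_0\in\mathbb N$. With probability tending to one, all $X_i\in\mathcal H_l(\eta)$ and $X_{i'}\in\mathcal H_{l'}(\eta)$ with $|l|,|l'|\le l_0$ satisfy*
$$
|\tilde\theta_i^{(k)}-\theta(\chi_l)|\le\eta|\beta|W_n,\qquad
K_{\rm ad}\big(s_{ii'}^{(k+1)}/\lambda\big)=\begin{cases}1,&l=l',\\0,&l\ne l'.\end{cases}
$$

2. *The error $(\tilde\theta_{i_*}^{(k)}-\theta(X_*))/(\beta W_n)$ converges in law to the uniform distribution on $[-1/2,1/2]$.*

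*Proof.* By a diagonal argument, Theorem 3.4(2) holds uniformly for $0\le m\le\bar m_n$ if $\bar m_n\to\infty$ slowly enough. Since $\varsigma_{J_n}\ge1$, we have $\rho^{m_n}A_n\to\infty$ in probability. Proposition 3.5 then gives $u_{J_n+m_n}=\tau_n+lP+o_{\mathbb P}(1)$ on $\mathcal H_l(\eta)$. A Taylor expansion of $\theta$ yields the error bound.

By (3.1), the argument of $K_{\rm ad}$ is $o_{\mathbb P}(1)$ within a cell. Between different cells it is at least $P^2-o_{\mathbb P}(1)$, and $P>3/2$. This proves (1).

Finally, $X_{i_*}$ lies in some $\mathcal H_l(\eta)$ with probability tending to $1-2\eta$. For the nearest midpoint, $(\chi_l-X_*)/W_n$ is asymptotically uniform on $[-1/2,1/2]$. Letting $\eta\to0$ proves (2). ∎

## 4. Discussion

### 4.1. Which staircase is selected?

Measure widths in units of $(\sigma^2\lambda/(n\beta^2))^{1/3}$. On a noise-free line, the steps of a regular staircase are separated, and hence stationary, for every width above $2^{1/3}\approx1.26$. The algorithm selects the width $Pc^{-1/3}$, whatever the value of $q\in(1,3/2]$. If $\phi$ is close to the uniform density on $[1/2,1]$, numerical maximization of $G$ gives a width of about $1.78$ and $\rho\approx1.85$.

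In the account of Becker (2013, §6.1), steps start at boundaries, discontinuities or extrema. In our asymptotic regime, no such trigger is needed. The proof uses only observations within distance $\sqrt\lambda\,\ell_n=o(1)$ of $X_*$, and their noise determines where the steps lie.

### 4.2. What does late stopping cost?

At iteration $k_0$, the pointwise error has order $|\beta|\ell_n\lambda^{-1/2}$. It then grows by a factor approaching $\rho$ per iteration, although the data never change. Under Assumption 2, this growth ends at the step height $|\beta|W_n$. Running the algorithm until the steps have formed therefore increases the error by a factor of order $\sqrt\lambda$.

### 4.3. Future research

Theorem 3.6 does not describe $k\to\infty$ at fixed $n$, so it does not settle the convergence question of Becker (2013). Our results are asymptotic. The dominant frequency emerges within only about $\log\lambda$ iterations, so the approximation may be rough at practical sample sizes. Kernels with corners, as used in software, are covered by Proposition 3.2 only. Other exponential families, higher dimensions, and the penalty without the running maximum are not treated here.

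## Appendix A. Some auxiliary results

Throughout this appendix we suppose Assumption 1. Constants $C$ do not depend on $n$ or on the iteration. Put

$$
p=n\ell_n,\quad \epsilon=\sqrt{c/\lambda},\quad \epsilon_1=\epsilon\log\lambda,\quad D=\sqrt\lambda,\quad h_j=h^{(k_0+j)}/\ell_n=q^jh_0 .
$$

Then $h_0\in[1/30,1/20]$. From $\lambda^7\le n$ we get $p\ge\lambda^5/C$ and $\ell_nD^2\le C\epsilon^2$. We realize the noise through the increments of a two-sided Brownian motion $B$. The rescaled data $y_i=(Y_i-\theta(X_*))/(\beta\ell_n)$ then satisfy

$$
y_i=x_i+\epsilon p\,[B(x_i)-B(x_i-1/p)]+O(\epsilon^2),\qquad |x_i|\le D. \tag{A.1}
$$

For $f$ of bounded variation, supported in an interval $I$, let $\|f\|_*$ be $1+|I|$ times its total variation. We define $\int f\,dB=-\int B\,df$ pathwise.

**Lemma A.1.** *With probability tending to one, simultaneously for all such $f$ with $I\subseteq[-D,D]$,*

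$$
\Big|\frac1p\sum_if(x_i)-\int f\Big|+\Big|\frac1p\sum_if(x_i)(y_i-x_i)-\epsilon\int f\,dB\Big|\le C\epsilon^2\|f\|_*,
$$

*and $\epsilon\,|\int f\,dB|\le\epsilon_1\|f\|_*$.*

*Proof.* Consider $B$ on $[-D-1,D+1]$. By the reflection principle and a union bound, with probability tending to one, it oscillates by at most $\log\lambda$ on unit intervals and by at most $p^{-1/3}$ on intervals of length $1/p$. The claims follow from (A.1) by summation by parts. ∎

In particular, these bounds apply to functions $f$ that depend on the data.

**Lemma A.2.** *With probability tending to one, the weights at all $x_i\in[-D/2,D/2]$ equal the location weights for all $k\le k_0$.*

*Proof.* Consider the non-adaptive estimates with rescaled bandwidth $h\in[1/p,1/20]$ at the points $|x_i|\le D-1$. Their sum of weights $\bar N\le3ph$ is the same at all these points and increases with $h$. Their variance is at most $\sigma^2/\bar N$.

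There are $O(Dp\log n)=o(n)$ pairs $(i,k)$ to consider. With probability tending to one, all stochastic errors are therefore at most $\sigma(2\log n/\bar N)^{1/2}$. For points within distance $qh\le1/20$, the resulting penalty satisfies

$$
\sqrt{s/\lambda}\le\sqrt{4\log n/\lambda}+\sqrt{3h}\,(qh+O(\epsilon^2))<1/2 .
$$

So the adaptation factor equals one. The claim follows by induction on $k$, since the rescaled bandwidths up to $k_0$ have a bounded sum. ∎

From now on, pathwise statements refer to the events of Lemmas A.1 and A.2. Let $\mathcal D_j=[-D_j,D_j]$, where $D_j=D/2-\sum_{l=1}^j(h_l+10)$. We extend the algorithm to real $x\in\mathcal D_j$. Let $u_0(x)$ be the non-adaptive mean of the $y_i$ with bandwidth $h_0$, and extend $M_0$ as a constant. For $j\ge1$, put

$$
w_j(x,y)=K_{\rm loc}(|y-x|/h_j)\,g\big(\sqrt{M_{j-1}(x)}\,[u_{j-1}(y)-u_{j-1}(x)]\big),
$$

$$
N_j(x)=\sum_i\frac{w_j(x,x_i)}{2cp},\qquad u_j(x)=\sum_i\frac{w_j(x,x_i)\,y_i}{2cpN_j(x)},\qquad M_j=\max\{M_{j-1},N_j\}.
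$$

This agrees with Notation 3.1 on the design. The estimates below show that $N_j>0$ wherever we use it.

The noise-free counterparts start from $w_0^\circ(t)=K_{\rm loc}(|t|/h_0)$ and $M_0^\circ=N_0^\circ=2h_0/(3c)\in[1/45,1/15]$. For $j\ge1$, they are

$$
w_j^\circ(t)=K_{\rm loc}(|t|/h_j)\,g\big(\sqrt{M_{j-1}^\circ}\,t\big),\qquad N_j^\circ=\frac1{2c}\int w_j^\circ,\qquad M_j^\circ=\max\{M_{j-1}^\circ,N_j^\circ\}.
$$

Note that $M_j\ge M_0=M_0^\circ+O(1/p)\ge1/49$.

**Lemma A.3.** *We have $\max\{1/C,\,1-h_j^{-2}\}\le N_j^\circ\le M_j^\circ\le1$.*

*Proof.* Let $\gamma(z)=(2c)^{-1}\int K_{\rm loc}(|t|/z)g(t)\,dt$. The monotonicity of $g$ gives $\gamma(qz)\le q\gamma(z)$. The form of $K_{\rm loc}$ gives $1-\gamma(qz)\ge q^{-2}(1-\gamma(z))$.

It follows that $\gamma(qz)^3\le\gamma(z)$. If $\gamma(z)\le1/2$, use the first inequality. Otherwise, use the second one and $(1-4x/9)^3\le1-x$ on $[0,1/2]$.

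Put $z=h_j\sqrt{M_j^\circ}$. Since $w_j^\circ(t)\ge K_{\rm loc}(|t|/h_j)g(\sqrt{M_j^\circ}\,t)$, we have $M_j^\circ\ge N_j^\circ\ge\gamma(z)/\sqrt{M_j^\circ}$. Therefore

$$
N_{j+1}^\circ=\gamma(qz)/\sqrt{M_j^\circ}\le\gamma(qz)/\gamma(z)^{1/3}\le1 .
$$

This proves the upper bound. In turn, the upper bound gives $N_j^\circ\ge\gamma(h_j)$, which implies the lower bound. ∎

Next we define the linearized algorithm. Let $\kappa=g/(2c)$, $\kappa_j=w_j^\circ/(2cN_j^\circ)$, and

$$
\mu_j(t)=-\frac{t\,K_{\rm loc}(|t|/h_j)}{2cN_j^\circ}\,\frac{d}{dt}\,g\big(\sqrt{M_{j-1}^\circ}\,t\big),\qquad L_je(x)=\int\mu_j(t)[e(x)-e(x+t)]\,dt .
$$

The function $\mu_j$ is even and non-negative, and integration by parts gives $\int\mu_j\le1$. Both $\mu_j$ and $\kappa_j$ are supported in $[-7,7]$. By Lemma A.3,

$$
\|\mu_j-\mu\|_{L^1}+\|\kappa_j-\kappa\|_{L^1}\le Cq^{-2j}. \tag{A.2}
$$

Put $\psi_0=\kappa_0$ and $\psi_j=L_j\psi_{j-1}+\kappa_j$. We consider the stationary Gaussian processes

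$$
z_j(x)=\epsilon\int\psi_j(y-x)\,dB(y),\qquad \varsigma_j^2=\operatorname{Var}z_j(0).
$$

Let $\|f\|_I$ be the larger of $\sup_I|f|$ and the Lipschitz constant of $f$ on $I$.

**Lemma A.4.** *The numbers $\varsigma_j$ and $J_n$ have the properties stated at the start of Theorem 3.4. Moreover:*

1. *There is $\rho_1>3/2$ such that $\varsigma_l\le C\rho_1^{\,l-j}\varsigma_j$ for $l\le j$.*
2. *$\mathbb P(\|z_j\|_{[x,x+1]}>t\varsigma_j)\le Ce^{-t^2/C}$ for all $j$, $x$ and $t>0$.*
3. *There are $A_n,\tau_n$ with the limit law in Theorem 3.4(2) such that, for fixed $m$, the function $z_{J_n+m}+\rho^mA_n\sin(\omega_*(\cdot-\tau_n))$ tends to zero locally uniformly in probability.*

*Proof.* Let $G_j$ be the Fourier multiplier of $L_j$. Then $\hat\psi_j=\sum_{l\le j}\hat\kappa_l\prod_{l<r\le j}G_r$. The derivatives $\kappa_l'$ have uniformly bounded variation, so (A.2) yields

$$
|\hat\psi_j(\omega)|\le C(j+1)(1+\omega^2)^{-1}\max\{1,G(\omega)\}^j. \tag{A.3}
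$$

For a matching lower bound, we must exclude cancellation near $\omega_*$. Let $\mathcal O$ be the component of $\{G>1\}$ containing $\omega_*$. On $\mathcal O$,

$$
\hat\psi_j/G^j\to Q:=\sum_{l\ge0}G^{-l}\hat\kappa_l\prod_{r>l}\frac{G_r}{G}.
$$

By (A.2) and the bounded supports, this convergence is uniform in $h_0$ and locally uniform in a complex neighborhood of $\mathcal O$. Thus $Q$ is analytic in $\omega$ and jointly continuous in $(h_0,\omega)$. Again by (A.2),

$$
Q=\hat\kappa\,\frac{G}{G-1}+O(1)\qquad\text{uniformly on }\mathcal O .
$$

The function $\omega\hat\kappa(\omega)=c^{-1}\int\phi(t)\sin(\omega t)\,dt$ has derivative $1-G$. It is therefore strictly decreasing on $\mathcal O$, and it vanishes at infinity. Hence it is non-zero at some finite endpoint of $\mathcal O$, where $G=1$. So $Q$ is unbounded and cannot vanish on any interval.

Since $h_0$ ranges over a compact set, we obtain $\|\hat\psi_j\|_{L^2}\ge(\rho')^j/C(\rho')$ for every $\rho'\in(1,\rho)$. For bounded $j$, this follows from $\int\psi_j=1$ and the bounded support of $\psi_j$.

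Together with (A.3), this shows that the probability measures $\hat\psi_j^2\,d\omega/\|\hat\psi_j\|_{L^2}^2$ converge to $\frac12(\delta_{\omega_*}+\delta_{-\omega_*})$, uniformly in $h_0$. It also shows that their absolute moments of order $5/2$ are bounded. In particular,

$$
\|\psi_{j+1}-\rho\psi_j\|_{L^2}=o(\|\psi_j\|_{L^2}). \tag{A.4}
$$

As $\varsigma_j=\epsilon\|\psi_j\|_{L^2}$, the claims on $\varsigma_j$ and $J_n$ follow, and so does (1).

By the moment bound, the increments of $z_j/\varsigma_j$ and $z_j'/\varsigma_j$ over a distance $d\le1$ have variance at most $Cd^{1/2}$. Dudley's entropy bound then gives a bounded expected supremum on unit intervals. Gaussian concentration around this expectation proves (2); see Adler and Taylor (2007, Theorems 1.3.3 and 2.1.1).

Finally, choose $A_n\ge0$ and $\tau_n\in[0,P)$ such that $-A_n\sin(\omega_*(x-\tau_n))=z_{J_n}(x)$ at $x=0$ and $x=P/4$. The correlation function of $z_{J_n}$ tends to $\cos(\omega_*x)$. This gives the limit law and, with (A.4), pointwise convergence in (3). By (2), the convergence is locally uniform. ∎

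We write $e_j=u_j-\mathrm{id}$ and $\nu_j=M_j-M_j^\circ$. We call step $j$ *local on $I$* if $w_j(x,y)=0$ whenever $x\in I$ and $|y-x|>10$. The next lemma is a bootstrap of the kind used for nonlinear instability by Guo and Strauss (1995).

**Lemma A.5.** *There is $\eta_0>0$ with the following property. Let $I\subseteq\mathcal D_j$ be an interval, $I_l=I+10(j-l)[-1,1]$, and $\eta\le\eta_0$. Suppose that step $l$ is local on $I_l$ for $1\le l\le j$, and that*

$$
\|z_l\|_{I_l}+\epsilon_1\le\eta_l:=\eta\,(2/3)^{j-l},\qquad 0\le l\le j .
$$

*Then $\|e_j-z_j\|_I\le C\eta^2$ and $\|\nu_j\|_I\le C\eta$.*

*Proof.* Consider step $l$. Suppose that $\delta=\max\{\|e_{l-1}\|_{I_{l-1}},\|\nu_{l-1}\|_{I_{l-1}}\}$ is small, and write $t=y-x$ and $M=M_{l-1}^\circ$. For $x\in I_l$, Taylor's formula gives

$$
w_l(x,y)=w_l^\circ(t)+K_{\rm loc}\Big(\frac{|t|}{h_l}\Big)\sqrt M\,g'(\sqrt M\,t)\Big[e_{l-1}(y)-e_{l-1}(x)+\frac{t\,\nu_{l-1}(x)}{2M}\Big]+\mathcal R(x,y).
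$$

As functions of $y$, the three terms and their $x$-derivatives have total variations $O(1)$, $O(\delta)$ and $O(\delta^2)$, respectively. This holds because $g$ is smooth, $K_{\rm loc}'$ has bounded variation, and the perturbation of the argument of $g$ is $O(\delta)$ together with its derivatives $\partial_x$, $\partial_y$ and $\partial_x\partial_y$.

We apply Lemma A.1 to these functions and to their products with $t$. As in Proposition 3.2, the term with $\nu_{l-1}$ does not affect $e_l$ to first order. Its contribution to $N_l$ is $-\nu_{l-1}N_l^\circ\int\mu_l/(2M)$. Hence

$$
\Big\|e_l-L_le_{l-1}-\epsilon\int\kappa_l(y-\cdot)\,dB(y)\Big\|_{I_l}\le C(\delta^2+\epsilon_1^2).
$$

Since $\|\nu_l\|\le\max\{\|\nu_{l-1}\|,\|N_l-N_l^\circ\|\}$, we also get

$$
\|\nu_l\|_{I_l}\le\max\Big\{1,\frac1{2M_{l-1}^\circ}\Big\}\|\nu_{l-1}\|_{I_{l-1}}+C\big(\|e_{l-1}\|_{I_{l-1}}+\delta^2+\epsilon_1^2\big).
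$$

By Lemma A.3, the product of the prefactors over all $l$ is bounded. At $l=0$, Lemma A.1 gives $\|e_0-z_0\|+\|\nu_0\|\le C\epsilon^2$.

Now assume that $\|e_r\|_{I_r}\le2\eta_r$ and $\|\nu_r\|_{I_r}\le C_1\eta_r$ for $r<l$, where $C_1\ge2$. The operators $L_r$ have norm at most $2<9/4$. Therefore

$$
\|e_l-z_l\|_{I_l}\le CC_1^2\sum_{r\le l}2^{l-r}\eta_r^2\le9CC_1^2\eta_l^2,\qquad \|\nu_l\|_{I_l}\le C(\eta_l+C_1^2\eta_l^2).
$$

Choosing first $C_1$ large and then $\eta$ small closes the induction. ∎

## Appendix B. Proofs

### Proof of Lemma 2.3

The support of $\phi$ is $[2c-1,1]\subseteq[1/2,1]$, so $c\ge3/4$. Let $c(1+Z)$ have density $\phi$. The law of $Z$ is a mixture of uniform laws on $[-z,z]$ with $0<z\le d:=(1-c)/c\le1/3$. With $\alpha=c\omega$, we have

$$
F(\alpha):=G(\omega)-1=-\cos\alpha\;\mathbb E\cos(\alpha Z)+\sin\alpha\;\mathbb E[Z\sin(\alpha Z)],
$$

$$
F'(\alpha)=\mathbb E[(1+Z)^2\sin(\alpha+\alpha Z)]=\sin\alpha\;\mathbb E[(1+Z^2)\cos(\alpha Z)]+2\cos\alpha\;\mathbb E[Z\sin(\alpha Z)].
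$$

The first expression for $F'$ is positive on $(0,3\pi/4]$ and strictly decreasing on $[3\pi/4,\pi]$. The second is negative on $[\pi,3\pi/2]$. So $F$ has a unique maximizer $\alpha_*$ on $(0,3\pi/2]$, and $3\pi/4<\alpha_*<\pi$.

Let $\alpha\ge3\pi/2$, and let $Z$ be uniform on $[-z,z]$. With $S(x)=\sin x/x$, the Cauchy–Schwarz inequality gives

$$
F(\alpha)^2\le S(\alpha z)^2+z^2/4\le S(3\pi z/2)^2+z^2/4<S(\pi z)^2=F(\pi)^2 .
$$

For the strict inequality, Taylor's formula gives $S(\pi z)-S(3\pi z/2)\ge z^2$, while the sum of these two values exceeds one. Averaging over $z$ yields $F(\alpha)<F(\pi)$ in general. Thus $\alpha_*=c\omega_*$ is the unique global maximizer, and $b/c=\pi/\alpha_*>1$.

From $F'(\alpha_*)=0$ and $\mathbb EZ^2\le d^2/3$, we get

$$
\pi-\alpha_*\le\tan(\pi-\alpha_*)\le\frac{2\alpha_*d^2/3}{1-\pi^2/54}\le0.28\,\alpha_*d .
$$

Hence $(b/c)^{3/2}\le(1+0.28d)^{3/2}<1+d/2$. ∎

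### Proof of Proposition 3.3

We follow the classical construction of a strong unstable manifold. The map $\mathcal T$ acts continuously, in the supremum norm, on continuous pairs $(u,M)$ with $u-\mathrm{id}$ and $M>0$ both $P$-periodic.

Near the ramp, $u^+$ and $N$ are smooth functions of $(u,M)$. At the ramp, $\partial N/\partial M=-1/2$. Consider two states within a small distance $\delta$ of the ramp, and put $d=\sup|u-\bar u|$ and $d'=\sup|M-\bar M|$. Proposition 3.2 and the mean value theorem give

$$
\sup|u^+-\bar u^+-L(u-\bar u)|\le C_0\delta(d+d'),\qquad \sup|M^+-\bar M^+|\le d'+C_0d, \tag{B.1}
$$

with some $C_0\ge1$. Define $\Xi=d+2C_0\delta d'$. Define $\Xi^+$ in the same way for the images, with $3\delta/2$ in place of $\delta$. Since $\|L\|\le2$, (B.1) implies

$$
\Xi^+\le(2+C\delta)\,\Xi. \tag{B.2}
$$

Let $C_1=4C_0$ and $C_2=8C_0C_1^2$. Suppose that, for some small $a$, a state satisfies

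$$
\sup|u-\mathrm{id}+a\sin(\omega_*\,\cdot)|\le C_2a^2,\qquad \sup|M-1|\le C_1a. \tag{B.3}
$$

We compare it with the ramp by (B.1). Since $\rho>3/2$, its image satisfies (B.3) with $\rho a$ in place of $a$.

Now let $A$ be small. Every orbit in the definition of $(U_A,V_A)$ satisfies (B.3) with $a=A\rho^{-l}$ when $l$ steps remain. We may therefore use (B.2) with $\delta=\delta_0(2/3)^l$, for a fixed small $\delta_0$. The orbits of lengths $r<r'$ satisfy $\Xi=O((4/9)^r)$ when $r$ steps remain. So their endpoints differ by $O((8/9)^r)$.

This proves convergence, uniformly for small $A$, as well as (3.2). Applying $\mathcal T$ finitely many times gives the remaining assertions for all $A$. ∎

### Proof of Theorem 3.4

Fix $m$ and put $J=J_n+m$. By (2.1) and Lemma A.4, we have $q^J\le(3/2)^J\le\lambda^{1/2-\alpha}$ for some $\alpha>0$ and large $n$. Hence

$$
D_J\ge D/4,\qquad \epsilon_1=o((2/3)^J),\qquad \varsigma_{J-r}\le C\rho_1^{-r}.
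$$

The difficulty is that distant regions may leave the linear regime early and then interact with points near $X_*$. We control this by a bound on the averaging windows.

Suppose that $|e_{j-1}|\le f$ on $\mathcal D_{j-1}$, where $f\ge1$ has Lipschitz constant at most $1/10$. If $x\in\mathcal D_j$ and $w_j(x,y)>0$, then $|y-x|\le7+f(x)+f(y)$. Consequently,

$$
|y-x|\le10f(x)\qquad\text{and}\qquad|e_j(x)|\le10f(x)+|\zeta_j(x)|, \tag{B.4}
$$

where $\zeta_j(x)$ is the mean of the $y_i-x_i$ with weights $w_j(x,x_i)$.

**Step 1: The linear regime on the whole domain.** Let $r_0=\lceil0.9\log_2\log\lambda\rceil$, so that $(2/3)^{r_0}\sqrt{\log\lambda}\to0$. By Lemma A.4(2), with probability tending to one,

$$
\|z_j\|_{[-D,D]}\le C\varsigma_j\sqrt{\log\lambda}\qquad\text{for all }j\le J .
$$

We work on this event. For $j\le J-r_0$, we apply Lemma A.5 inductively with $I=\mathcal D_j$ and $\eta=C(2/3)^{J-j}\sqrt{\log\lambda}$. Locality follows at each step from (B.4) with $f=1$. This gives $\|e_j\|_{\mathcal D_j}+\|\nu_j\|_{\mathcal D_j}=o(1)$, uniformly in $j\le J-r_0$.

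**Step 2: Rough bounds for the last $r_0$ iterations.** Put $E_l=11^l$, $\Lambda_0=2$ and $\Lambda_{l+1}=CE_l^4\Lambda_l^2$, with $C$ large. For $l\le r_0$, we have $\log\Lambda_l=O(2^l)=o(\log\lambda)$. So $E_l\Lambda_l=\lambda^{o(1)}$.

We claim that, for $j=J-r_0+l$, the following holds on $\mathcal D_j$: $|e_j|\le E_l$, $M_j\le2E_l$, and $u_j,M_j$ are $\Lambda_l$-Lipschitz. Step 1 gives this for $l=0$. Assume it for $l$, and drop that index.

By (B.4), the function $w=w_{j+1}(x,\cdot)$ is supported within distance $10E$ of $x$. It is at least $1/2$ within distance $1/(4E\Lambda)$ of $x$. Thus

$$
1/(CE\Lambda)\le N_{j+1}\le21E .
$$

Moreover, $|\partial_xw|\le CE\Lambda$ and $\|w\|_*+\|\partial_xw\|_*\le CE^4\Lambda^2$. By Lemma A.1, the sums $p^{-1}\sum_if(x_i)(y_i-x_i)$ with $f=w$ and $f=\partial_xw$ have size at most $\lambda^{-1/2+o(1)}$. Hence $\zeta_{j+1}=o(1)$ uniformly, and $|e_{j+1}|\le11E$. Finally, $|N_{j+1}'|\le CE^2\Lambda$ and

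$$
|u_{j+1}'(x)|=\frac{\big|\sum_i\partial_xw(x,x_i)\,(y_i-u_{j+1}(x))\big|}{2cpN_{j+1}(x)}\le CE^4\Lambda^2
$$

almost everywhere. This proves the claim.

In these iterations, $h_j$ exceeds a fixed positive power of $\lambda$. The location kernel therefore differs from one by at most a negative power of $\lambda$ on each window. Lemma A.1 and the lower bound on $N_j$ now give

$$
(u_j,M_j)=\mathcal T(u_{j-1},M_{j-1})+o(1)\quad\text{uniformly on }\mathcal D_j,\qquad J-r_0<j\le J. \tag{B.5}
$$

Here the integrals in $\mathcal T$ are restricted to $|y-x|<h_j$.

**Step 3: The linear regime near the origin.** Let $\mathcal I_r=[-11^{r+2},11^{r+2}]$. By Lemma A.4 and a union bound, the event

$$
\mathcal E_R=\{\rho^mA_n\le R\}\cap\big\{\|z_{J-r}\|_{\mathcal I_r}\le R\,(2/3)^r\text{ for }0\le r\le J\big\}
$$

has probability arbitrarily close to one for large $R$, uniformly in large $n$. We work on $\mathcal E_R$. Fix $r_1$ so large that $R(2/3)^{r_1}$ is small, and put $f_r(x)=\max\{1,11^{-r-1}|x|\}$. We claim that, for $r_0\ge r\ge r_1$,

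$$
|e_{J-r}|\le f_r\ \text{ on }\mathcal D_{J-r},\qquad \|e_{J-r}-z_{J-r}\|_{\mathcal I_r}\le CR^2(4/9)^r,\qquad \|\nu_{J-r}\|_{\mathcal I_r}\le CR(2/3)^r. \tag{B.6}
$$

We use downward induction on $r$. For every $r'\ge r$, step $J-r'$ is local on $\mathcal I_{r'}\cap\mathcal D_{J-r'}$. For $r'\ge r_0$, this follows from Step 1. Otherwise, it follows from (B.4), since $f_{r'+1}=1$ on $\mathcal I_{r'}$.

We have $\mathcal I_r\subseteq\mathcal D_{J-r}$ and $\mathcal I_r+10(r'-r)[-1,1]\subseteq\mathcal I_{r'}$. So Lemma A.5 applies with $I=\mathcal I_r$ and $\eta=2R(2/3)^r$. It gives the last two bounds in (B.6), and also $|e_{J-r}|\le1$ on $\mathcal I_r$.

Outside $\mathcal I_r$, (B.4) and Step 2 give $|e_{J-r}|\le11f_{r+1}=f_r$ if $r<r_0$. For $r=r_0$, the first bound is contained in Step 1. This proves (B.6).

**Step 4: Proof of (2).** We compare $(u_{J-r},M_{J-r})$ with

$$
\big(\tau_n+U_{\rho^{m-r}A_n}(\cdot-\tau_n),\ V_{\rho^{m-r}A_n}(\cdot-\tau_n)\big).
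$$

As $r$ decreases, the latter states form an orbit of $\mathcal T$. For fixed $r\ge r_1$ and large $n$, both states lie within $\delta_r=CR(2/3)^r$ of the ramp on $\mathcal I_r$. Let $\Xi_r$ be the distance in (B.2), formed with $\delta_r$ and suprema over $\mathcal I_r$. By (B.6), (3.2) and Lemma A.4(3),

$$
\Xi_r\le CR^2(4/9)^r+o_{\mathbb P}(1).
$$

For $r>r_1$, the windows of points in $\mathcal I_{r-1}$ lie in $\mathcal I_r$. So (B.2) and (B.5) give $\Xi_{r-1}\le(2+C\delta_r)\Xi_r+o(1)$. Therefore

$$
\Xi_{r_1}\le CR^2(8/9)^r+o_{\mathbb P}(1)\qquad\text{for every fixed }r\ge r_1 .
$$

Thus $\Xi_{r_1}\to0$ in probability on $\mathcal E_R$.

Only $r_1$ iterations remain. By (B.4) and Step 2, we have $|e_{J-r}|\le11^{r_1-r}f_{r_1}$ for $r\le r_1$, and the same bound holds for the comparison orbit. On $|x|\le11^{r_1+1}$, the radii of the remaining windows therefore add up to less than $11^{r_1}$. The comparison states range over a compact set, on which $N$ is bounded below.

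By (B.5) and continuity, the convergence carries over to time $J$, uniformly on $|x|\le11^{r_1}$. Since $R$ and then $r_1$ can be taken arbitrarily large, (2) follows.

**Step 5: Proof of (1).** Take $m=0$ and $I=[-1,1]$. For large $n$, we have $j\le J-r_1$. On $\mathcal E_R$, Steps 1 and 3 then provide the locality required in Lemma A.5. By Lemma A.4(1),(2), the other hypothesis of that lemma holds with

$$
\eta=R'\varsigma_j+\epsilon_1(3/2)^j=o(1),
$$

with probability arbitrarily close to one if $R'$ is large.

We have $\varsigma_j\to0$, $\varsigma_j\ge\epsilon(3/2)^j/C$ and $(3/2)^j\le\lambda^{1/2-\alpha}$. Hence $\eta^2=o(\varsigma_j)$. Also $|x_{i_*}|\le1/p=o(\varsigma_j)$. It follows that $u_j(x_{i_*})=z_j(x_{i_*})+o_{\mathbb P}(\varsigma_j)$, which proves (1). ∎

### Proof of Proposition 3.5

Let $\mathcal C$ be the closed set of continuous pairs $(u,M)$ such that $u-\mathrm{id}$ is odd, $M$ is even, both are $P$-periodic, and

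$$
0\le u(x)\le x\ \text{ on }[0,b],\qquad 1\le M\le b/c .
$$

We first show that $\mathcal T$ maps $\mathcal C$ into itself and that $u^+\le u$ on $[0,b]$. The symmetries are clearly preserved. Fix $x\in[0,b]$, and put

$$
v=u(x),\qquad r=M(x)^{-1/2}\in[\sqrt{c/b},1],\qquad g_r(t)=g(t/r),\qquad\phi_r(t)=\phi(t/r)/r .
$$

By Lemma 2.3, we have $rc<b<r(c+(1-c)/2)$. So $b$ lies in the flat top of $\phi_r$, to the right of its center. Hence

$$
\phi_r(t)\text{ and }\phi_r(P-t)\text{ are non-decreasing on }[0,b],\qquad\phi_r(t)\ge\phi_r(P-t)\text{ on }[0,b]. \tag{B.7}
$$

Also, $g_r$ and $\phi_r$ vanish on $[1,\infty)$, and $P>1$.

**Step 1: The bounds $M^+\le b/c$ and $u^+\ge0$.** For $t\in[0,P]$, the symmetry of $\phi_r$ about $rc<b$ gives

$$
\sum_{l\in\mathbb Z}g_r(t+lP)=g_r(t)+g_r(P-t)\le1 .
$$

Splitting the integral for $N(x)$ into periods yields $N(x)\le P/(2c)=b/c$. Since $u\ge0$ on $[0,\infty)$, we also have

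$$
2cN(x)\,u^+(x)=\int_0^\infty y\,\big[g_r(u(y)-v)-g_r(u(y)+v)\big]\,dy\ge0 .
$$

**Step 2: The comparison inequality.** For $s,y\in[0,b]$, define

$$
\Phi(s,y)=\sum_{l\in\mathbb Z}\big[(lP+y-v)\,g_r(lP+s-v)+(lP-y-v)\,g_r(lP-s-v)\big].
$$

Then $2cN(x)(u^+(x)-v)=\int_0^b\Phi(u(y),y)\,dy$. Moreover, $\int_0^b\Phi(y,y)\,dy=\int t\,g_r(t)\,dt=0$. Subtracting gives

$$
2cN(x)\,\big(u(x)-u^+(x)\big)=\int_0^b\int_{u(y)}^y\partial_s\Phi(s,y)\,ds\,dy. \tag{B.8}
$$

Put $H(t,\alpha)=\alpha\phi_r(t)+(P-\alpha)\phi_r(P-t)$. Differentiating term by term, we find for $s\ne v$ that

$$
\partial_s\Phi(s,y)=H(s+v,\,y+v)-H(t_1,\alpha_1),
$$

where $t_1=|s-v|$ and $\alpha_1=\operatorname{sgn}(s-v)\,(y-v)$.

Since $H(t,\alpha)=H(P-t,P-\alpha)$, the first term equals $H(t_2,\alpha_2)$. Here $t_2=\min\{s+v,P-s-v\}$, and $\alpha_2$ is $y+v$ or $P-y-v$, accordingly. In both cases,

$$
t_1\le t_2\le b\qquad\text{and}\qquad|\alpha_1|\le\alpha_2\le P .
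$$

By (B.7), $H(t,\alpha)$ is non-decreasing in $\alpha$ for $t\in[0,b]$. It is non-decreasing in $t\in[0,b]$ for $\alpha\in[0,P]$. Therefore

$$
H(t_2,\alpha_2)\ge H(t_1,\alpha_2)\ge H(t_1,\alpha_1),
$$

that is, $\partial_s\Phi\ge0$. By (B.8), we get $u^+(x)\le u(x)$. Thus $\mathcal C$ is invariant, and $(U_A,V_A)\in\mathcal C$ for every $A$.

**Step 3: Strictness.** Let $a$ be the even $P$-periodic extension of $t\mapsto H(t,t)$. It is continuous and non-decreasing on $[0,b]$, with $a(0)=0<a(b)$. Hence $\int_0^ba(t)\cos(\omega_*t)\,dt<0$. Since this Fourier coefficient is non-zero, $a$ has no period in $(0,P)$.

On the diagonal $y=s$, we have $\partial_s\Phi=a(s+v)-a(s-v)$. This expression is odd and $P$-periodic in $s$. If it vanished on $[0,b]$, then $2v$ would be a period of $a$. So, for $0<v<b$, the continuous function $\partial_s\Phi$ is positive near some point $(s_0,s_0)$ with $0<s_0<b$.

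**Step 4: The limit.** Fix $A>0$. By Step 2 and (3.2), every $y\in(0,b)$ satisfies $U_A(y)\le U_{A\rho^{-m}}(y)<y$ for large $m$.

Let $x\in(0,b)$. As $m\to\infty$, the sequence $U_{\rho^mA}(x)$ decreases to some $v\in[0,b)$. The sequence $V_{\rho^mA}(x)^{-1/2}$ decreases to some $r\ge\sqrt{c/b}$.

Along this orbit, the left side of (B.8) tends to zero. The right side is at least the integral of $\partial_s\Phi$ over the fixed region $\{(s,y):U_A(y)<s<y,\ 0<y<b\}$. That integral is continuous in $(v,r)$, and by Step 3 it is positive if $v>0$. Hence $v=0$.

By Dini's theorem, $U_{\rho^mA}(x)\to0$ uniformly for $A\in[1,\rho]$ and $x$ in a compact subset of $[0,b)$. Oddness and periodicity complete the proof. ∎
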